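# Smoothed proximity and a fourth-root law for integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel programs in which the follower minimizes a convex quadratic function of $n$ integer variables, and the leader has $N$ decisions and an objective that is linear in the follower's variables. A standard algorithm for these $\Sigma_2^p$-hard problems picks the leader's decision as if the follower were continuous. Its known guarantee is governed by the worst linear term in the follower's objective. We ask how much the algorithm loses for a typical one. If the follower's continuous minimizer is perturbed by Gaussian noise of standard deviation $\sigma$, the flatness constant in the known guarantee can be replaced by a constant multiple of
$$(n\ln N)^{1/4}+\sqrt n\,e^{-\pi^2\sigma^2}.$$
This holds for every positive definite quadratic term. It is tight up to an absolute constant for all $n$, all $\sigma\ge0$ and all $N=2^k$ with $1\le k\le n$. For well-conditioned followers and enough noise, the dependence on $n$ improves further to $n^{1/6}$. The proofs rest on proximity inequalities that bound the mean rounding error by the relative entropy of the continuous minimizer modulo one.

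## 1 Introduction

In a bilevel program, a leader commits to a decision, and a follower then solves an optimization problem that depends on it. When the follower's variables are integers, the leader's problem is typically $\Sigma_2^p$-hard. A common remedy is to choose the leader's decision against a continuous follower, and to compute the true response only afterwards.

Sankaranarayanan and Vatsalya (2024) call this the *relaxed foresight algorithm*. They analyze it for a follower who minimizes a convex quadratic function with Hessian $Q$ over $\mathbb Z^n$. Suppose the follower's decision $y$ enters the leader's objective as $d^\top y$. Their Theorem 4 bounds the leader's loss by
$$\frac{\phi_n}{2\sqrt2}\sqrt{\lambda_1\,d^\top Q^{-1}d},\tag{1}$$
where $\lambda_1$ is the largest eigenvalue of $Q$ and $\phi_n\ge n$ is the flatness constant. The bound comes from *proximity*, the distance between the continuous and the integer minimizer, maximized over all linear terms. In their experiments, the loss is much smaller than (1).

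This raises a question. *If everything else is adversarial, how much does the algorithm lose when the follower's linear term is typical rather than worst?* For diagonal $Q$, the follower rounds each coordinate separately and the errors cancel. For general $Q$, the response solves a closest vector problem, and it is not clear that any cancellation survives. Moreover, the optimal leader can search all $N$ decisions for the most favorable rounding error.

We answer the question with three contributions. They involve the noise level $\sigma$ and the leader only through
$$K=\ln N+n\,e^{-4\pi^2\sigma^2}.$$
Little noise is needed to make the second term negligible. At $\sigma=1/2$, it is below $1$ for all $n\le19{,}000$.

First, we show that the factor $\phi_n/(2\sqrt2)$ in (1) can be replaced by $2(nK)^{1/4}$ (Theorem 1). Without noise, the best possible factor has order $\sqrt n$. So the gain is polynomial in $n$ whenever $K\le n^{1-\varepsilon}$. The same theorem gives a second guarantee, which uses $\|Q^{-1}d\|_1$ in place of the dimension.

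Second, we show that both guarantees are tight up to an absolute constant (Theorem 2). For diagonal $Q$, a factor of order $\sqrt K$ suffices. The correct factor for general $Q$ is therefore the geometric mean of the diagonal case and the worst case.

Third, we bound the loss in terms of the condition number $\kappa$ of $Q$ (Theorem 3). The bounds match for $\kappa\ge\sqrt{n/K}$. For smaller $\kappa$, a gap remains.

## 2 Literature Review

Integer bilevel programs are $\Sigma_2^p$-hard even in the knapsack case (Caprara et al., 2014). Sugishita and Carvalho (2026) give recent completeness results. For an unconstrained convex quadratic follower, hardness and the bound (1) are due to Sankaranarayanan and Vatsalya (2024), who build on the proximity theorem of Sankaranarayanan (2024). A folklore rounding argument, recalled in Lemma 2, already replaces the factor in (1) by $\sqrt n$. We take that as the benchmark to beat.

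Proximity has mostly been studied in the worst case, for linear objectives (Cook et al., 1986; Kuhlmann and Xu, 2026) and separable convex ones (Hochbaum and Shanthikumar, 1990). Oertel et al. (2020) and Celaya and Henk (2021) study typical proximity for integer *linear* programs. Romeijnders et al. (2016) use periodicity to approximate expected values of mixed-integer linear recourse functions. Our noise model follows the smoothed analysis of Spielman and Teng (2004).

The follower's rounding error is the error of a lattice quantizer. Under a uniform shift, it is uniform on a Voronoi cell (Zamir and Feder, 1996). Gaussian noise produces a nearly uniform shift (Micciancio and Regev, 2007). For the uniform shift, the isoperimetric inequality of Bobkov (2007), combined with the Efron–Stein inequality, would give a factor of order $n^{1/4}\ln N$. This is no better than $\sqrt n$ once the leader has $n^{1/4}$ binary variables. We are not aware of an earlier tight bound, or of an earlier smoothed analysis of relaxed foresight.

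We borrow three ideas. Comparing the energy gained by a shift with the fluctuation of a minimum is a standard method for random media (Newman and Piza, 1995; Dembin et al., 2024). Paying for a selection by its entropy is the approach of Russo and Zou (2016). Our lower bound balances an elastic term against a sum of random potentials, as in the pinning argument of Larkin (1970). The bounded differences, Efron–Stein and Pinsker inequalities can be found in Boucheron et al. (2013).

## 3 Problem Formulation

**Definition 1 (Integer convex quadratic bilevel program).** Let $X\subset\mathbb Z^k$ be a set of $N\ge1$ points, let $h:X\to\mathbb R$, let $d\in\mathbb R^n\setminus\{0\}$, and let $Q$ be positive definite. The problem is
$$\min_{x\in X}\ h(x)+d^\top y\qquad\text{s.t.}\qquad y\in\arg\min_{y\in\mathbb Z^n}\Big\{\tfrac12y^\top Qy+(Cx+c)^\top y\Big\}.$$
The follower's ties may be broken optimistically or pessimistically. Our results hold for both.

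Write $\|z\|_Q^2=z^\top Qz$. The follower's continuous minimizer is $u(x)=-Q^{-1}(Cx+c)$, and the follower's problem is to minimize $\|y-u(x)\|_Q$ over $\mathbb Z^n$.

**Algorithm 1 (Relaxed foresight; Sankaranarayanan and Vatsalya, 2024).**

1. Find $x^\dagger\in X$ minimizing $h(x)+d^\top u(x)$.
2. Return $x^\dagger$ together with the follower's integer response to it.

Let $f^\dagger$ be the leader's value at this solution. Let $f^\star$ be the optimal value, attained at $x^\star$. Ties among the leader's decisions are broken by a fixed order. We call $f^\dagger-f^\star$ the *loss*.

**Definition 2 (Smoothed instance).** In a $\sigma$-smoothed instance, $X,h,d,Q,C$ and a vector $\bar c$ are arbitrary, and $c=\bar c-\sigma Qg$, where $g$ is a standard Gaussian vector in $\mathbb R^n$.

Thus all the points $u(x)$ move by the same vector $\sigma g$. Both $f^\dagger$ and $f^\star$ refer to the perturbed instance. The case $\sigma=0$ is the worst case.

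One could instead perturb $c$ itself by $\tau g$. The covariance of $u(x)$ is then $\tau^2Q^{-2}\succeq(\tau/\lambda_1)^2I$. Conditioning on the surplus noise shows that our upper bounds apply with $\sigma=\tau/\lambda_1$.

Throughout, we write
$$\rho=e^{-2\pi^2\sigma^2},\qquad K=\ln N+n\rho^2,\qquad S=d^\top Q^{-1}d.$$

The worst-case theory also covers leaders whose objective is merely Lipschitz in $y$. The next example shows that noise does not help the algorithm in that generality.

**Example 1.** Let $Q=I$, $\sigma=1$, $X=\{0,1\}$ and $h(x)=-x\sqrt n/4$. Let $u(x)=((2x-1)n,0,\dots,0)+g$. Replace $d^\top y$ by the $1$-Lipschitz function
$$\min\{\operatorname{dist}(y,\mathbb Z^n),\ \max(y_1,0)\}.$$
It vanishes on $\mathbb Z^n$, so $x=1$ is optimal. With probability tending to one, the relaxed value is $0$ at $x=0$ and $(1/\sqrt{12}-1/4+o(1))\sqrt n>0$ at $x=1$. The algorithm then loses $\sqrt n/4$.

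## 4 Follower with a perturbed convex quadratic objective

### 4.1 Approximation guarantees

Define
$$B_1=(nK)^{1/4}\sqrt{\lambda_1S},\qquad B_2=\big(K\,\lambda_1^2\,S\,\|Q^{-1}d\|_1\big)^{1/3}.$$

**Theorem 1 (Smoothed guarantee).** Every $\sigma$-smoothed instance satisfies
$$\mathbb E[f^\dagger-f^\star]\le\min\{2B_1,\,3B_2\}.$$
If $K$ is replaced by $K+\ln(1/\delta)$, the same bound holds for the loss itself with probability at least $1-\delta$.

The theorem follows from a proximity result that does not involve the leader. For $u\in\mathbb R^n$, let $v$ be an integer point closest to $u$ in $\|\cdot\|_Q$. The *rounding error* is $r(u)=v-u$. Outside a null set, it is uniquely defined and $\mathbb Z^n$-periodic. Integrals without a stated domain are over the torus $\mathbb R^n/\mathbb Z^n$.

**Proposition 1 (Proximity in the mean).** Let $U$ be a random vector whose fractional part has a bounded density $p$. Put $H=\int p\ln p$ and $b=\mathbb E\,r(U)$. Then
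$$\|b\|_Q^4\le\tfrac18\,n\lambda_1^2H\qquad\text{and}\qquad|d^\top b|^3\le H\,\lambda_1^2\,S\,\|Q^{-1}d\|_1.$$

The function $r$ is discontinuous, and changing one coordinate of $u$ can change many coordinates of $r(u)$. We therefore work with the periodic function
$$\varphi(u)=\tfrac12\min_{y\in\mathbb Z^n}\|y-u\|_Q^2.$$
If the mean error $b$ is large, then shifting $U$ by $b$ lowers the mean of $\varphi$ substantially. But $\varphi$ is concentrated, so this requires large $H$. Two lemmata make the argument precise.

**Lemma 2.** Let $r=r(u)$, for any choice of closest point.

1. For all $w\in\mathbb R^n$, we have $\varphi(u+w)\le\varphi(u)-w^\top Qr+\frac12\|w\|_Q^2$.
2. We have $\|Qr\|_\infty\le\lambda_1/2$ and $\|r\|_Q^2\le n\lambda_1/4$.
3. The function $\varphi$ is Lipschitz. Its derivative at $u$ along $w$, when it exists, equals $-w^\top Qr$. In particular, $|\partial_i\varphi|\le\lambda_1/2$ almost everywhere.
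4. On any line parallel to a coordinate axis, $\max\varphi-\min\varphi\le\lambda_1/8$.

*Proof.* For part 1, use the integer point $u+r$ as a candidate at $u+w$. Its value is $\frac12\|r-w\|_Q^2$.

For part 2, changing the $i$th coordinate of the closest point by $\pm1$ cannot improve it. Hence $|(Qr)_i|\le Q_{ii}/2\le\lambda_1/2$. Next, round the coordinates of $u$ up or down independently, so that the result $Y$ has mean $u$. Then
$$\|r\|_Q^2\le\mathbb E\|Y-u\|_Q^2=\sum_iQ_{ii}\operatorname{Var}(Y_i)\le n\lambda_1/4.$$

For part 3, $\varphi$ is periodic and is locally a minimum of finitely many quadratics, so it is Lipschitz. Applying part 1 to $tw$, with $t\to0$ from both sides, identifies the derivative.

For part 4, let $u$ minimize $\varphi$ on a line in the $i$th direction. Part 1 forces $(Qr)_i=0$. It then shows that a step of length at most $1/2$ along the line raises $\varphi$ by at most $\lambda_1/8$. Such steps cover a period. ∎

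**Lemma 3.** Let $p$ and $H$ be as in Proposition 1. For $w\in\mathbb R^n$, put
$$D(w)=\int p(u)\,[\varphi(u)-\varphi(u+w)]\,du.$$
Then
$$D(w)\le\lambda_1\sqrt{nH/32}\qquad\text{and}\qquad D(w)\le\tfrac12\lambda_1\sqrt{\|w\|_1H}.$$

*Proof.* **The first bound.** Let $\Delta(u)=\varphi(u)-\varphi(u+w)$. Then $\int\Delta=0$. By Lemma 2(4), changing one coordinate changes $\Delta$ by at most $\lambda_1/4$.

The bounded differences inequality states that a centered function $Z$ of independent variables, with coordinate oscillations $c_i$, satisfies $\ln\mathbb Ee^{tZ}\le t^2\sum_ic_i^2/8$. Together with Jensen's inequality, it gives, for $t>0$,
$$tD(w)-H=\int p\ln\frac{e^{t\Delta}}p\le\ln\int e^{t\Delta}\le\frac{t^2n\lambda_1^2}{128}.$$
Optimizing over $t$ proves the first bound.

**The second bound.** We perform the shift gradually, while resampling coordinate $i$ at rate $4|w_i|$. We may assume that $p$ is bounded away from zero. Otherwise, use $(1-\varepsilon)p+\varepsilon$, which does not increase $H$, and let $\varepsilon\to0$.

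Let $E_i$ denote averaging over the $i$th coordinate. For $t\in[0,1]$, define the densities
$$p_t=\prod_{i=1}^n\big(E_i+e^{-4|w_i|t}(I-E_i)\big)\,p.$$
They satisfy $\partial_tp_t=-4\sum_i|w_i|(p_t-E_ip_t)$. Put $\delta_i(t)=\int|p_t-E_ip_t|$. We use repeatedly that $p_t-E_ip_t$ integrates to zero against any function that does not depend on $u_i$. First,
$$-\frac d{dt}\int p_t\ln p_t=4\sum_i|w_i|\int(p_t-E_ip_t)(\ln p_t-\ln E_ip_t)\ge4\sum_i|w_i|\,\delta_i(t)^2.$$
Indeed, each integral is a sum of two relative entropies, and each of these is at least $\delta_i(t)^2/2$ by Pinsker's inequality. Since $\int p_1\ln p_1\ge0$, we obtain
$$\int_0^1\sum_i|w_i|\,\delta_i(t)^2\,dt\le H/4.\tag{2}$$

Now let $\Delta_t(u)=\varphi(u+tw)-\varphi(u+w)$ and $a(t)=\int p_t\Delta_t$. Then $a(0)=D(w)$ and $a(1)=0$. By periodicity, $\int(E_ip_t)\,\partial_i\varphi(u+tw)\,du=0$. Therefore
$$a'(t)=\sum_i\int(p_t-E_ip_t)\,\big[w_i\,\partial_i\varphi(u+tw)-4|w_i|\,\Delta_t(u)\big]\,du.$$
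By Lemma 2(3), the first term in the bracket contributes at most $\frac12\lambda_1|w_i|\delta_i(t)$ in absolute value. By Lemma 2(4), $\Delta_t$ is within $\lambda_1/8$ of a function that does not depend on $u_i$. So the second term contributes at most the same amount. The Cauchy–Schwarz inequality and (2) now give
$$D(w)\le\lambda_1\int_0^1\sum_i|w_i|\,\delta_i(t)\,dt\le\lambda_1\sqrt{\|w\|_1}\,\sqrt{H/4}.\qquad∎$$

*Proof of Proposition 1.* Averaging Lemma 2(1) gives
$$w^\top Qb-\tfrac12\|w\|_Q^2\le D(w)\qquad\text{for all }w.$$
Take $w=b$. The first bound of Lemma 3 gives $\frac12\|b\|_Q^2\le\lambda_1\sqrt{nH/32}$, which is the first claim.

Next, put $\beta=d^\top b$ and take $w=(\beta/S)Q^{-1}d$. The second bound of Lemma 3 gives
$$\frac{\beta^2}{2S}\le\frac{\lambda_1}2\sqrt{\frac{|\beta|}S\,\|Q^{-1}d\|_1\,H}.$$
Squaring yields the second claim. ∎

It remains to bound $H$ when the leader's decision depends on the noise.

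**Lemma 4.** Suppose $\rho\le1/2$. Let $U$ be selected, as a function of $g$, from $N$ vectors of the form $z_j+\sigma g$ with $z_j$ fixed. Condition on any event of probability at least $\delta$. Then the fractional part of $U$ has a bounded density $p$, and
$$\int p\ln p\le3\big(K+\ln(1/\delta)\big).$$

*Proof.* Let $p_j$ be the density of $z_j+\sigma g$ modulo $\mathbb Z^n$. Its Fourier coefficient at $\ell\in\mathbb Z^n$ has modulus $\rho^{\|\ell\|_2^2}$. By Parseval's identity,
$$\int p_j^2=\Big(\sum_{l\in\mathbb Z}\rho^{2l^2}\Big)^n\le\Big(1+\frac{2\rho^2}{1-\rho^2}\Big)^n\le e^{3n\rho^2}.$$
A union bound shows that $p$ exists and satisfies $p\le\delta^{-1}\sum_jp_j$. Jensen's inequality and the triangle inequality in $L^2$ give
$$\int p\ln p\le\ln\int p^2\le2\ln(N/\delta)+3n\rho^2.\qquad∎$$

*Proof of Theorem 1.* The leader's true value at $x$ is $h(x)+d^\top u(x)+d^\top r(u(x))$. The decision $x^\dagger$ minimizes the sum of the first two terms. Hence
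$$f^\dagger-f^\star\le d^\top r(u(x^\dagger))-d^\top r(u(x^\star)).\tag{3}$$

Suppose first that $\rho>1/2$, so that $n<4K$. We have $|d^\top r|\le\sqrt S\,\|r\|_Q$ and $|d^\top r|\le\|Q^{-1}d\|_1\|Qr\|_\infty$. By Lemma 2(2), the loss is always at most $\sqrt{n\lambda_1S}$ and at most $\lambda_1\|Q^{-1}d\|_1$. The first quantity is at most $2B_1$. Multiplying its square by the second shows that the cube of the loss is at most $4B_2^3$. Both claims follow.

Now suppose that $\rho\le1/2$. Condition on an event of probability at least $\delta$, and write $K_\delta=K+\ln(1/\delta)$. Apply Lemma 4 and Proposition 1 to each of $u(x^\dagger)$ and $u(x^\star)$. By (3), the conditional expectation of the loss is at most
$$2\min\Big\{\big(\tfrac38nK_\delta\big)^{1/4}\sqrt{\lambda_1S},\ \ \big(3K_\delta\,\lambda_1^2\,S\,\|Q^{-1}d\|_1\big)^{1/3}\Big\}.$$
Since $2\cdot3^{1/3}<3$, the choice $\delta=1$ proves the first claim. For the second, suppose that the loss exceeded the stated bound with probability greater than $\delta$. Conditioning on that event would contradict the last display. ∎

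**Remark 1.** If $Q$ is diagonal and $u$ is uniform, the coordinates of $r(u)$ are independent and centered. The first argument in Lemma 3 then applies directly to $d^\top r$, and gives $|d^\top b|\le\|d\|_2\sqrt{H/2}$. The expected loss is therefore $O(\sqrt K\,\|d\|_2)$, where $\|d\|_2\le\sqrt{\lambda_1S}$. The next theorem shows that this fails for general $Q$. In particular, the effect of the adversary's choice of $\bar c$ decays only like $e^{-\pi^2\sigma^2}$, compared with $e^{-2\pi^2\sigma^2}$ in the diagonal case.

### 4.2 Tightness

**Theorem 2.** For all $1\le k\le n$ and $\sigma\ge0$, there is a $\sigma$-smoothed instance with $X=\{0,1\}^k$ and linear $h$ such that
$$\mathbb E[f^\dagger-f^\star]\ge\tfrac1{280}\max\{B_1,B_2\}.$$

At $k=n$, the factor $(nK)^{1/4}$ has reached the worst-case order $\sqrt n$. Larger values of $k$ therefore add nothing.

The instance consists of $k$ blocks, one for each of the leader's variables. A block has $m$ follower variables and a parameter $\gamma\in(0,\infty]$. Its data are
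$$Q_\gamma=I_m-\frac{\mathbf 1\mathbf 1^\top}{m+\gamma},\qquad d_\gamma=Q_\gamma\mathbf 1.$$
The vector $\mathbf 1$ has eigenvalue $(1+m/\gamma)^{-1}$, and all other eigenvalues are $1$. When $\gamma\ll m$, it is cheap for the follower to move all coordinates together, in search of a position where they round well. Put
$$A=\sqrt{m+m(m-1)\rho^2}.$$

**Lemma 5.** Let $\gamma\ge15A$. Let $u=\theta\mathbf 1+\sigma g\in\mathbb R^m$, where $\theta$ is uniform on $[0,1]$ and independent of $g$. Put $\epsilon(t)=d_\gamma^\top r(u+t\mathbf 1)$, with $r$ defined by $Q_\gamma$. Then
$$\mathbb E\big(\epsilon(0)-\epsilon(\tfrac12)\big)_+\ge A/30.$$

*Proof.* Let $\psi(t)=\frac12\operatorname{dist}(t,\mathbb Z)^2$, and define
$$F(t)=\sum_{j=1}^m\psi(u_j+t),\qquad G(t)=\varphi(u+t\mathbf 1).$$
The random functions $F$, $G$ and $\epsilon$ have period one. Since $\theta$ is uniform, they are jointly stationary in $t$. The identity $z^\top Q_\gamma z=\min_s\{\|z-s\mathbf 1\|_2^2+\gamma s^2\}$ gives
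$$G(t)=\min_s\big\{F(t+s)+\tfrac\gamma2s^2\big\},\tag{4}$$
where $G=F$ if $\gamma=\infty$.

**Claim 1.** $\mathbb E|F(0)-F(\frac12)|\ge A/45$.

*Proof of Claim 1.* Let $W=\sum_je^{2\pi\mathrm iu_j}$. The first Fourier coefficient of $\psi$ is $-1/(4\pi^2)$. So the first Fourier coefficient of $F(t)-F(t+\frac12)$ has modulus $|W|/(2\pi^2)$. By stationarity,
$$\mathbb E|F(0)-F(\tfrac12)|=\mathbb E\int_0^1|F(t)-F(t+\tfrac12)|\,dt\ge\frac{\mathbb E|W|}{2\pi^2}.$$

The modulus $|W|$ depends only on $g$, and $\mathbb E|W|^2=A^2$. Let $W_j$ be $W$ without its $j$th term. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ whenever $Z_j$ does not depend on the $j$th variable. With $Z=|W|^2$ and $Z_j=|W_j|^2+1$, it gives
$$\operatorname{Var}|W|^2\le4\sum_j\mathbb E|W_j|^2\le4mA^2\le4A^4.$$
Thus $\mathbb E|W|^4\le5A^4$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{(\mathbb E|W|^2)^{3/2}}{(\mathbb E|W|^4)^{1/2}}\ge\frac A{\sqrt5}.$$
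The claim follows because $2\sqrt5\,\pi^2<45$.

**Claim 2.** $G\le F$ and $\mathbb E[F(0)-G(0)]\le A/360$.

*Proof of Claim 2.* Taking $s=0$ in (4) gives $G\le F$. Assume $\gamma<\infty$. Write $F(0)-F(s)-\gamma s^2/2$ as the integral of its derivative, separately for $s>0$ and $s<0$. This gives
$$F(0)-G(0)\le\int_0^\infty\big(-F'(z)-\gamma z\big)_+\,dz+\int_0^\infty\big(F'(-z)-\gamma z\big)_+\,dz.$$
By stationarity, the right side has expectation $\mathbb E[F'(0)^2]/(2\gamma)$.

The function $\psi'$ has mean zero and mean square $1/12$. For $i\ne j$, its Fourier series gives
$$\mathbb E[\psi'(u_i)\psi'(u_j)]=\sum_{l\ne0}|\widehat{\psi'}(l)|^2\rho^{2l^2}\le\rho^2/12.$$
Hence $\mathbb E[F'(0)^2]\le A^2/12$. The claim follows from $\gamma\ge15A$.

We can now finish the proof of the lemma. The two claims give
$$\mathbb E|G(0)-G(\tfrac12)|\ge\frac A{45}-\frac{2A}{360}=\frac A{60}.$$
By Lemma 2(3), $\epsilon=-G'$ almost everywhere, however ties are broken. Since $G$ has period one,
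$$\int_0^{1/2}\big[\epsilon(t)-\epsilon(t+\tfrac12)\big]\,dt=2\big(G(0)-G(\tfrac12)\big).$$
Taking absolute values and expectations gives $\frac12\mathbb E|\epsilon(0)-\epsilon(\frac12)|\ge A/30$. The difference $\epsilon(0)-\epsilon(\frac12)$ has mean zero, so the left side is the expectation of its positive part. ∎

*Proof of Theorem 2.* Let $m=\lfloor n/k\rfloor$ and $\gamma\ge15A$. Let $Q$ be block diagonal, with $k$ copies of $Q_\gamma$ and an identity matrix on the remaining coordinates. Let $d$ equal $d_\gamma$ on each of the $k$ blocks and zero elsewhere. Choose $C$ and $\bar c$ so that the unperturbed continuous minimizer on block $j$ is $(\theta+x_j/2)\mathbf 1$. Finally, let
$$h(x)=\Big(\frac1{200}-\frac12\mathbf 1^\top Q_\gamma\mathbf 1\Big)\sum_jx_j.$$

The relaxed objective is a constant plus $\frac1{200}\sum_jx_j$, so $x^\dagger=0$. The true objective separates over the blocks. If $\epsilon_j$ is the function of Lemma 5 for block $j$, then
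$$f^\dagger-f^\star=\sum_{j=1}^k\Big(\epsilon_j(0)-\epsilon_j(\tfrac12)-\tfrac1{200}\Big)_+.$$
Its expectation over $\theta$ and $g$ is at least $k(A/30-1/200)\ge kA/40$, because $A\ge1$. Fix a value of $\theta$ for which the expectation over $g$ is at least $kA/40$.

We have $km\ge n/2$. Also $n<k(m+1)$, so
$$K=k\ln2+n\rho^2\le3k\big(1+(m-1)\rho^2\big).$$
Together, these give $nK\le6(kA)^2$. Therefore
$$\mathbb E[f^\dagger-f^\star]\ge\frac{kA}{40}\ge\frac{\sqrt{nK}}{100}.\tag{5}$$

Now choose $\gamma=\lceil15A\rceil\le16A$. Then $\lambda_1\le1$, $\|Q^{-1}d\|_1=km\le n$, and $S=km\gamma/(m+\gamma)\le16kA$. It follows that
$$B_1\le4\cdot6^{1/4}\,kA<7kA,\qquad B_2\le96^{1/3}\,kA<7kA.$$
Comparing with (5) proves the theorem. ∎

## 5 Extensions

### 5.1 Guarantees for when the condition number is bounded

Theorem 3 of Sankaranarayanan and Vatsalya (2024) states the guarantee in terms of the condition number. For a linear leader, it reads $\frac12\phi_n\sqrt\kappa\,\|d\|_2$. We give its smoothed counterpart.

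**Theorem 3.** Let $k\ge1$, $n\ge2k$, $\sigma\ge0$ and $\kappa\ge1$. Let $\mathcal L$ be the supremum of $\mathbb E[f^\dagger-f^\star]/\|d\|_2$ over $\sigma$-smoothed instances with $X=\{0,1\}^k$ and condition number at most $\kappa$. For an absolute constant $c_0>0$,
$$c_0\min\big\{\sqrt\kappa\,(nK)^{1/4},\ \kappa\sqrt K\big\}\ \le\ \mathcal L\ \le\ 3\min\big\{\sqrt\kappa\,(nK)^{1/4},\ \kappa^{2/3}n^{1/6}K^{1/3}\big\}.$$
In particular, $\mathcal L=\Theta\big(\sqrt\kappa\,(nK)^{1/4}\big)$ whenever $\kappa\ge\sqrt{n/K}$.

*Proof.* The upper bound follows from Theorem 1, since $\lambda_1S\le\kappa\|d\|_2^2$ and $\lambda_1\|Q^{-1}d\|_1\le\kappa\sqrt n\,\|d\|_2$.

For the lower bound, use the construction of Theorem 2 in dimension $n'=\lfloor n/2\rfloor$. Its parameter $K'=k\ln2+n'\rho^2$ lies in $[K/3,K]$. Unused coordinates are padded with an identity matrix.

Put $\kappa_0=1+m/\gamma$. The eigenvalues of $Q$ lie in $[1/\kappa_0,1]$, and $\|d\|_2\le\sqrt{n'}/\kappa_0$. So (5) gives
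$$\mathbb E[f^\dagger-f^\star]\ge\kappa_0\sqrt{K'}\,\|d\|_2/100.\tag{6}$$
We have $A^2/m^2\le1/m+\rho^2\le3K'/n'$. Hence the requirement $\gamma\ge15A$ permits every $\kappa_0$ between $1$ and
$$\kappa_1=1+\tfrac1{26}\sqrt{n'/K'}.$$

If $\kappa\le9\kappa_1$, take $\kappa_0=\min\{\kappa,\kappa_1\}\ge\kappa/9$. Then (6) gives $\mathcal L=\Omega(\kappa\sqrt K)$.

If $\kappa>9\kappa_1$, take $\kappa_0=\kappa_1$ and $M=\lfloor\sqrt{\kappa/(9\kappa_1)}\rfloor$. Give the follower $n'$ additional variables $y'$, and use the quadratic form
$$q(z,z')=\|z\|_Q^2+\|z'/M-z\|_2^2.$$
We have $q\le3\|(z,z')\|_2^2$. In the other direction, $\|z\|_2^2\le\kappa_1q$, and the Cauchy–Schwarz inequality gives $\|z'\|_2^2\le M^2(\kappa_1+1)q$. The condition number of $q$ is therefore at most $9M^2\kappa_1\le\kappa$.

Let the unperturbed continuous minimizer for $y'$ be $M$ times the one for $y$, and let the leader minimize $h(x)+d^\top y'/M$. In the integer variables $(y,\,y'-My)$, the follower's problem separates. The optimal $y$ is the same as before, and the optimal $y'-My$ does not depend on $x$. So the leader's true and relaxed objectives change only by constants, and the loss is unchanged. The norm of the leader's coefficient vector has been divided by $M$. By (6),
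$$\mathcal L\ge M\kappa_1\sqrt{K'}/100=\Omega\big(\sqrt{\kappa\kappa_1K}\big)=\Omega\big(\sqrt\kappa\,(nK)^{1/4}\big).\qquad∎$$

**Remark 2.** For $\kappa<\sqrt{n/K}$, the two sides of Theorem 3 differ by a factor of order $(\sqrt{n/K}/\kappa)^{1/3}$. We have not closed this gap. We conjecture that the lower bound is the truth, that is, that the expected loss is always $O(\kappa\sqrt K\,\|d\|_2)$.

### 5.2 Guarantees for when the leader has many decisions

Decisions with nearby continuous responses need not be counted separately, even though their integer responses may be far apart.

**Theorem 4.** Suppose the points $Q^{-1}Cx$, for $x\in X$, are covered by $N_0\ge3$ Euclidean balls of radius $1/6$. Put $K_0=\ln N_0+n\rho^2$. Then
$$\mathbb E[f^\dagger-f^\star]\le2(nK_0)^{1/4}\sqrt{\lambda_1S}.$$

*Proof.* The case $\rho>1/2$ is handled as in Theorem 1, so let $\rho\le1/2$. Let $U$ be $u(x^\dagger)$ or $u(x^\star)$. Put $b=\mathbb E\,r(U)$ and $\Delta(u)=\varphi(u)-\varphi(u+b)$.

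Form $U'$ from $U$ by replacing $Q^{-1}Cx$ with the center of its ball. Then $\|U-U'\|_2\le1/6$, and Lemma 4 applies to $U'$ with $N_0$ in place of $N$. By Lemma 2(3), $\Delta$ is $\lambda_1\sqrt n$-Lipschitz. Lemma 2(1) and Lemma 3 give
$$\tfrac12\|b\|_Q^2\le\mathbb E\Delta(U)\le\mathbb E\Delta(U')+\frac{\lambda_1\sqrt n}6\le\lambda_1\sqrt n\Big(\sqrt{\frac{3K_0}{32}}+\frac16\Big)\le\frac{\lambda_1}2\sqrt{nK_0}.$$
The last step uses $K_0\ge1$. Hence $|d^\top b|\le(nK_0)^{1/4}\sqrt{\lambda_1S}$, and (3) completes the proof. ∎

For example, suppose that $C$ has rank $s\ge1$ and that $\|Q^{-1}Cx\|_2\le R$ on $X$, with $R\ge1$. The usual volume argument allows $\ln N_0\le s\ln(1+12R)$. The guarantee then depends on the rank of the leader's influence, and not on the number of the leader's variables.
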